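# What a Similarity Cache Holds under I.I.D. Requests: First-Match LRU Is Random Sequential Adsorption

Claude

*Autonomous unpublished manuscript*

**Abstract**—A similarity cache reuses a stored response of a large language model (LLM) when a new prompt lies within a threshold distance of a cached one. Its entries exclude one another, so its performance has been estimated mostly by approximation. We determine the exact law of the cache content for i.i.d. requests, a fixed threshold and any symmetric distance. Suppose that least-recently-used (LRU) eviction refreshes the *first* entry in range instead of the nearest. Started empty, the cache then has the law of random sequential adsorption at every time. Consequently its miss probability is nonincreasing in its size, and serving the refreshed entry leaves the distribution of responses unchanged. First-in-first-out (FIFO) eviction instead has a hard-core Gibbs measure as a stationary law. Under this law a larger cache can lose up to half of its hits, and the constant is sharp. For a constant query cost and under mixing and regularity assumptions, these laws give the limiting objective of the budget controller of Wang et al. On an explicit metric space, enlarging a FIFO cache worsens that objective by a factor inversely proportional to the budget.

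**Index Terms**—Large language models, similarity caching, random sequential adsorption, product form, resource control

## 1 Introduction

Wang, Perazzone, Liu and Chan [1] reduce the cost of LLM inference at an edge server by reusing responses to similar prompts. Their scheduler queries the model when a prompt is farther from the cache than a threshold, which a virtual queue adjusts to meet a budget. Only queried prompts enter the cache. The cache therefore selects its own content, since a prompt is admitted only if it differs from everything already stored.

This selection is not part of the analysis in [1], which considers a non-evicting cache and treats its entries as independent samples. The resulting bound on the optimality gap improves with the cache size in the long run, and the experiments show little dependence on the eviction policy. To see how far these findings extend, we study the following question:

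*Which probability law does the content of a threshold cache follow, and how does that law affect the responses that users receive?*

For exact caching under i.i.d. requests, the law has been known since the early 1970s [2], [3]. An LRU cache holds the most recent distinct requests, so it can be found by reading the requests backwards. This argument fails for a similarity cache. Whether a request was admitted depends on the entries present at the time, and those depend on still earlier entries. Moreover, an entry can be kept alive indefinitely by requests for other prompts.

We show that the backward description nevertheless holds *in distribution*, provided that a hit refreshes the most recently used entry in range. We call this policy *first-match LRU*. Our contributions, all for i.i.d. requests, are the following.

1) For a fixed threshold, first-match LRU started empty has the law of a greedy packing of independent samples (Theorem 1). The identity holds at every time, includes the ages of the entries, and allows expiry timers.
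2) The refreshed entry and the request form an exchangeable pair, so serving that entry introduces no bias. On a finite catalog, no other selection rule based on the current list and request is unbiased for all request laws (Theorem 2).
3) For a fixed threshold, FIFO has a hard-core stationary law (Theorem 3). Increasing the size or the threshold can cost up to half of the stationary hits, and never more. On a finite catalog with one-off requests, a larger cache can hurt exactly when the similarity graph contains an induced claw (Theorem 4).
4) For a constant query cost and under two regularity assumptions, these laws determine the limiting objective of the controller of [1] (Theorem 5). The two policies can differ in this objective by an unbounded factor (Theorem 6).

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 defines the policy. Section 5 contains the main results. Section 6 works out two examples, and Section 7 concludes.

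## 2 Related Work

For exact caching with i.i.d. requests, King [2] and Hendricks [3] found the stationary law of LRU and of the move-to-front list, and Fill [4] gave the transient law of the latter. FIFO has a product form [2], [5]. Belady's anomaly, in which a larger FIFO cache misses more often, is known for specially chosen request sequences [6], [7]. It does not occur for exact caching in the i.i.d. steady state.

For similarity caching, Pandey et al. [8] introduced SIM-LRU, which refreshes the nearest entry. Chierichetti et al. [9] studied adversarial requests, and Neglia et al. [10] designed policies that approach locally or globally optimal caches. The closest work is that of Ben Mazziane et al. [11], [12]. They estimate the hit rate of SIM-LRU and of a randomized variant through a fixed-point approximation in which entries are independent. For LLM caches, recent work covers learning guarantees [13] and empirical comparisons of eviction policies [14], [15]. Kulkarni et al. [15] observe that admitted entries form a packing, and they measure FIFO several percentage points behind LRU at small capacities.

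The two laws that we obtain are classical in statistical physics, where Widom [16] contrasted random sequential adsorption with the equilibrium hard-sphere gas. Moving the first matching item to the front has been considered for lists with set requests [17]. Telescoping sums like ours underlie the product forms of order-independent queues [18] and first-come-first-matched systems [19]. The swap in Theorem 2(a) is the kind of symmetry used to analyze random pivoting [20].

Theorem 3 is a direct extension of the classical FIFO formula. Theorem 4 builds on known inequalities for graphs [21]–[23], and Theorem 5 uses standard averaging and drift methods [24], [25]. The main new step is Theorem 1. We know of no earlier exact formula for the law of an LRU-type similarity cache in a general geometry.

## 3 System Model

### 3.1 Motivation

Take prompts at the points $0,1,3$ of the real line, with probabilities $\delta,\frac{1-\delta}{2},\frac{1-\delta}{2}$. Let the threshold be $2$ and the cache size be $2$. Unless the first request is $1$, the cache eventually holds $\{0,3\}$. Nearest-neighbor reuse then answers both $0$ and $1$ with the response to $0$. The probability that a user receives this response tends to $(1+\delta)^2/4$, however small $\delta>0$ is. Thus a cache can greatly amplify the response to a rare prompt.

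### 3.2 System Model

Requests $p_1,p_2,\ldots$ are i.i.d. with law $\mu$ on a standard Borel space $\mathcal X$. The distance $\rho:\mathcal X^2\to[0,\infty]$ is measurable and symmetric. We require neither the triangle inequality nor $\rho(x,x)=0$. In particular, prompts that never recur can be modeled by a *one-off symbol* $*$ with $\rho(*,x)=\infty$ for all $x$, including $x=*$.

Given a threshold $r\in[0,\infty)$, two points are *similar* if their distance is at most $r$. A list is *separated* if its entries are pairwise dissimilar. Define

$$f(p,C):=\min_{c\in C}\rho(p,c),\qquad F(C):=\mu\{p:f(p,C)>r\},$$

with $f(p,\emptyset)=\infty$. Thus $F(C)$ is the miss probability of the cache $C$.

The cache $C_t$ at the start of slot $t$ is a list of at most $K$ entries, and $C_1$ is empty. The LLM is queried, written $\mathbb 1_t=1$, exactly when $f(p_t,C_t)>r$. A queried request is inserted at the front, and the last entry is dropped if the list overflows. Under FIFO, a hit leaves the list unchanged.

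### 3.3 Problem Formulation

The scheduler of [1] has a virtual queue $Q_t$, a control parameter $V$ and a budget $\bar g$ per slot. Suppose that each query has the same known cost $g>\bar g>0$. Its decision rule is then the one above with the moving threshold $r_t=gQ_t/V$, which satisfies

$$r_{t+1}=\max\{0,\;r_t+\varepsilon(\mathbb 1_t-\beta)\},\qquad r_1=0, \tag{1}$$

where $\varepsilon:=g^2/V$ and $\beta:=\bar g/g$. Its objective is

$$Y_T:=\frac1T\sum_{t=1}^T\mathbb E\big[(1-\mathbb 1_t)f(p_t,C_t)\big], \tag{2}$$

with $0\cdot\infty=0$. We first find the law of $C_t$ for fixed $r$, and then use it to evaluate (2) under (1).

**Challenges.** The cache need not be ergodic, as the example in Section 3.1 shows. Also, LRU loses its usual inclusion property. Suppose that $x,y,z$ are requested in this order and that only $x$ and $z$ are similar. A cache of size 1 then holds $z$, while a cache of size 2 holds $x$ and $y$.

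## 4 LRU with First-Match Refresh

### 4.1 Key Steps

Algorithm 1 includes an optional timer $\tau$. Ordinary LRU eviction corresponds to $\tau=\infty$, and a pure time-to-live cache to $K=\infty$.

> **Algorithm 1: First-match LRU**
>
> **Parameters:** $r\ge0$ and $K,\tau\in\{1,2,\ldots,\infty\}$
>
> Start with an empty list. In each slot $t$:
> 1. Scan the list from the front for an entry similar to $p_t$.
> 2. If there is one, move the first such entry to the front.
> 3. Otherwise, query the LLM and insert $p_t$ at the front.
> 4. Delete all entries beyond position $K$, and all entries not moved or inserted in slots $t-\tau+1,\ldots,t$.

Let $c_t$ be the front entry after slot $t$. On a hit, the server may return the response of $c_t$ or that of the nearest entry. This choice does not affect the list. Theorem 2 concerns the first option, and the objective (2) concerns the second.

### 4.2 Main Concepts

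A *word* is a finite sequence of letters, each of which is a point of $\mathcal X$ (an *entry*) or a blank. To *cut* a word is to delete everything after its $K$-th entry or its $\tau$-th letter, whichever comes first. We apply $F$ to a word through its entries.

**The record.** For $s=1,\ldots,t$, write down the cached entry that was last moved or inserted in slot $t+1-s$, or a blank if there is none. Cutting this word gives the record $W_t$ after slot $t$. Its entries, in order, form $C_{t+1}$. A hit blanks the first matching entry and prepends it, a miss prepends the request, and in both cases the result is cut.

**The greedy word.** Draw $\xi_1,\xi_2,\ldots$ independently from $\mu$. Accept $\xi_s$ if it is dissimilar to all previously accepted samples. For $s=1,\ldots,t$, write down $\xi_s$ if it is accepted and a blank otherwise. Cutting this word gives $G_t$. This acceptance process is *random sequential adsorption*, also known as the random greedy independent set.

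## 5 Performance Analysis

The threshold is fixed in Sections 5.1–5.3.

### 5.1 The Law of First-Match LRU

**Theorem 1.** *For all $\mu,\rho,r,K,\tau$ and all $t\ge0$, the record $W_t$ has the same law as the greedy word $G_t$.*

*Proof.* See Appendix A. □

**Corollary 1.** *The miss probability of Algorithm 1 in slot $t+1$ is $\mathbb E F(G_t)$. It is nonincreasing in each of $t$, $K$ and $\tau$. If $K<\infty$ and $\tau=\infty$, then $C_t$ converges in total variation to the law $\pi^{\rm L}$ of the first $K$ accepted samples (or of all of them, if there are fewer). On lists of length $K$,*

$$\pi^{\rm L}(dx_1,\ldots,dx_K)=\mathbf 1\{x\text{ is separated}\}\prod_{j=1}^K\frac{\mu(dx_j)}{F(x_1,\ldots,x_{j-1})}. \tag{3}$$

*Proof.* For a fixed sequence $(\xi_s)$, increasing $t$, $K$ or $\tau$ can only add entries to $G_t$. For finite $K$, the list of entries is eventually constant, which gives convergence. Each accepted sample has law $\mu$ conditioned on being dissimilar to its predecessors, which gives (3). □

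*Remark.* For exact caching, $F(x_1,\ldots,x_j)=1-\sum_{i\le j}\mu(x_i)$, and (3) is King's formula. In general, one greedy pass over fresh requests gives an exact sample from $\pi^{\rm L}$, however slowly the cache itself mixes.

Theorem 1 also holds when $t$ fixed requests arrive in uniformly random order and $G_t$ is built from a uniformly random order of them. To see this, apply the theorem to the index set $\{1,\ldots,t\}$. The probability of any given word is, on each side, a homogeneous polynomial of degree $t$ in $\mu(1),\ldots,\mu(t)$. It remains to compare the coefficients of $\mu(1)\cdots\mu(t)$.

### 5.2 Unbiased Responses

A *selection rule* replaces step 2 of Algorithm 1 by another choice among the entries in range. The choice may be randomized, but it depends only on the current list and request. SIM-LRU is an example.

**Theorem 2.**

*(a) Under Algorithm 1, the pairs $(p_t,c_t)$ and $(c_t,p_t)$ have the same law for every $t$. In particular, $c_t$ has law $\mu$.*

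*(b) Let $\mathcal X$ be finite, let $\rho(x,x)=0$ for all $x$, and let $\tau=\infty$. If a selection rule gives $c_t$ the law $\mu$ for every $\mu$ and every $t$, then it selects the first match on every separated list of length at most $K$.*

*Proof.* (a) By Theorem 1, we may replace $W_{t-1}$ by a copy of $G_{t-1}$ independent of $p_t$. For $s\le\min\{t-1,\tau\}$, the first match is letter $s$ exactly when the following conditions hold:

- fewer than $K$ of $\xi_1,\ldots,\xi_{s-1}$ are accepted;
- both $\xi_s$ and $p_t$ are dissimilar to those accepted samples;
- $\xi_s$ and $p_t$ are similar.

This event is invariant under swapping $\xi_s$ and $p_t$, and on it $c_t=\xi_s$. On a miss, $c_t=p_t$. Summing over these cases proves (a).

(b) Fix a separated list $\sigma=(x_1,\ldots,x_k)$ with $k\le K$, and a point $y$ similar to at least two of its entries. Then $y$ is not in $\sigma$. Let $\nu$ have support $\{x_1,\ldots,x_k\}$, and put $\mu=(1-u)\nu+u\delta_y$. Run the given rule and the first-match rule on the same requests.

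A separated subset of $\{x_1,\ldots,x_k,y\}$ has at most $k$ elements. Hence nothing is evicted, and the two caches hold the same set. A request $x_i$ has at most one cached entry in range. The two values of $c_t$ therefore agree unless $p_t=y$.

The probability that $p_t=y$ and that $y$ also appeared earlier is $O(u^2)$. If $y$ did not appear earlier, both caches hold the exact-LRU list $L_{t-1}$ generated by $t-1$ samples from $\nu$. Let $\chi(L)$ and $\chi_0(L)$ be the laws of the new front entry under the two rules when $y$ arrives at the list $L$. Both rules give $c_t$ the law $\mu$, so comparing terms of first order in $u$ yields

$$\mathbb E\chi(L_{t-1})=\mathbb E\chi_0(L_{t-1}).$$

Take $\nu(x_i)$ proportional to $\delta^i$. Let $t\to\infty$ and then $\delta\to0$. By (3), the law of $L_{t-1}$ concentrates on $\sigma$. Hence $\chi(\sigma)=\chi_0(\sigma)$. □

*Remark.* A point of $\mathcal X$ may encode a prompt together with the response that the LLM would sample for it. Part (a) then says that the response of $c_t$ has exactly the marginal law of an uncached response. Responses in different slots remain dependent.

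### 5.3 The Law of FIFO

From now on, $K<\infty$ and $\tau=\infty$. Let $Z_k(r)$ be the probability that $k$ independent requests are separated, with $Z_0=Z_1=1$.

**Theorem 3.** *If $Z_K>0$, then the law $\pi^{\rm F}$ of $K$ independent requests conditioned on being separated is stationary for FIFO. Its miss probability is $Z_{K+1}/Z_K$.*

*Proof.* Draw $(x_1,\ldots,x_K)$ from $\pi^{\rm F}$, and let $p$ be the next request. On the event of a miss, $(p,x_1,\ldots,x_K)$ has density $\mathbf 1\{\text{separated}\}/Z_K$ with respect to $\mu^{K+1}$. This density is symmetric and has total mass $Z_{K+1}/Z_K$. On this event, the new list $(p,x_1,\ldots,x_{K-1})$ thus has the same law as the old one. A hit changes nothing. □

The following condition makes the stationary law unique. It holds whenever one-off requests have positive probability.

**Assumption 1.** There is $\eta>0$ such that $F(S)\ge\eta$ for every set $S$ of at most $2K$ points.

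**Lemma 1.** *Under Assumption 1, first-match LRU and FIFO have the unique stationary laws $\pi^{\rm L}$ and $\pi^{\rm F}$. From any initial list, the total variation distance to stationarity after $n$ slots is at most $(1-\eta^K)^{\lfloor n/K\rfloor}$.*

*Proof.* Feed the same requests to two copies of the cache. With probability at least $\eta^K$, the next $K$ requests miss in both, after which the lists coincide. The $K$-step kernel therefore contracts total variation distance by the factor $1-\eta^K$. Corollary 1 and Theorem 3 identify the limits. □

Write $h_K(r):=1-Z_{K+1}(r)/Z_K(r)$ for the hit probability under $\pi^{\rm F}$. A *claw* is a vertex with three pairwise nonadjacent neighbors.

**Theorem 4.**

*(a) If $K'\ge K\ge1$, $r'\ge r$ and $Z_{K'}(r')>0$, then $h_{K'}(r')\ge\frac12h_K(r)$. The constant $\frac12$ cannot be improved, even for $K=1$, $K'=2$ and $r'=r$.*

*(b) Let $\mathcal X$ consist of the one-off symbol and the vertices of a finite graph, where each vertex is similar exactly to itself and its neighbors. Then $h_K$ is nondecreasing in $K$ for every $\mu$ with $\mu(*)>0$ if and only if the graph has no claw.*

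*Proof.* See Appendix B. □

*Remark.* Claws do not occur in exact caching or for points on a line, but they do occur in the plane. One prompt with three mutually dissimilar paraphrases forms a claw.

### 5.4 The Budget Controller

We now let the threshold follow (1).

**Assumption 2.** There are $R>0$ and $L<\infty$ such that Assumption 1 holds at threshold $R$, and $\mu\{p:a<\rho(p,c)\le b\}\le L(b-a)$ for all $c$ and all $0\le a<b\le R$.

Fix either policy. For $r\le R$, draw $C$ from its stationary law at threshold $r$, draw $p\sim\mu$ independently, and define

$$m(r):=\Pr\{f(p,C)>r\},\qquad y(r):=\mathbb E\big[f(p,C)\,\mathbf 1\{f(p,C)\le r\}\big].$$

We keep $K$ fixed and consider the regime

$$V\to\infty,\qquad T/V\to\infty,\qquad (\ln T)/V\to0. \tag{4}$$

It includes the choice $V=T^{1/4}$ made in [1].

**Theorem 5.** *Let Assumption 2 hold, and let $0<r_-<r_+<R$ satisfy $m>\beta$ on $[0,r_-]$ and $m(r_+)<\beta$. In the regime (4), every limit point of $Y_T$ lies between the minimum and the maximum of $y$ on $[r_-,r_+]$.*

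*In particular, suppose that $r^*\in(0,R)$, that $m>\beta$ on $[0,r^*)$, and that $m<\beta$ immediately to the right of $r^*$. Then $Y_T\to y(r^*)$.*

*Proof.* See Appendix C. □

### 5.5 Further Discussion

Theorem 2 requires a fixed threshold, but a small change to the controller makes it compatible with the budget. Suppose that $\rho\le D$, and divide time into frames of $N\ge1/\beta$ slots. At the start of each frame, empty the cache and freeze the threshold at $gQ_t/V$. The queue still evolves as $Q_{t+1}=\max\{0,Q_t+g\mathbb 1_t-\bar g\}$, with $Q_1=0$.

Conditioning on earlier frames shows that $c_t$ has law $\mu$ in every slot. A frame that starts with $Q_t\ge VD/g$ makes only one query, so it ends with a queue no larger than at its start. Any other frame adds at most $Ng$. Hence $Q_t\le VD/g+(N+1)g$ always, and the average cost is at most $\bar g+O((V+N)/T)$.

Our exact laws do not cover SIM-LRU or frequency-based eviction. Theorem 5 also does not cover the length-dependent cost estimate of [1], which makes the relation of being in range asymmetric.

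## 6 Examples

### 6.1 Isotropic Embeddings

If every entry is similar to a fraction $v$ of the requests, then $K$ independent entries give miss probability $(1-v)^K$. For isotropic embeddings in high dimension, first-match LRU behaves almost identically.

**Corollary 2.** *Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge3$ and Euclidean distance. Let $v>0$ be the measure of a cap of radius $r$. For every $K$,*

$$\big|\mathbb E_{\pi^{\rm L}}F-(1-v)^K\big|\le\lambda:=\sqrt{\frac{2\ln(2/v)}d}+\frac1{\sqrt{d-1}}.$$

*Proof.* Let $A$ average a function over the cap around each point. By the Funk–Hecke formula and Laplace's integral representation [26], its eigenvalues on mean-zero functions are

$$\mathbb E\big[(u+i\sqrt{1-u^2}\,\zeta)^k\,\big|\,\text{cap}\big],\qquad k\ge1.$$

Here $u$ is the coordinate of a uniform point along the axis of the cap, and $\zeta$ is a coordinate of an independent uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $\min\{1,|u|+|\zeta|\}$. We have $\mathbb E|\zeta|\le(d-1)^{-1/2}$. The bound $\mathbb Ee^{su}\le e^{s^2/(2d)}$ and Jensen's inequality give $\mathbb E[\,|u|\mid\text{cap}]\le\sqrt{2\ln(2/v)/d}$. Thus all these eigenvalues have modulus at most $\lambda$.

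Let $U$ be the uncovered set after $j$ acceptances, and let $F_j=\mu(U)$. The next acceptance covers the expected additional mass $v\langle\mathbf 1_U,A\mathbf 1_U\rangle/F_j$, which is within $v\lambda$ of $vF_j$. If $F_j=0$, set $F_{j+1}=0$. Hence $|\mathbb EF_{j+1}-(1-v)\mathbb EF_j|\le v\lambda$, and summing a geometric series proves the claim. □

### 6.2 A Popular Prompt with Rare Paraphrases

Without isotropy, the eviction policy can be decisive. In the next example, rare paraphrases keep the most popular prompt out of a large FIFO cache.

**Theorem 6.** *For each $\beta\le1/20$, there are a metric space of diameter less than $3$ and a law $\mu$ with the following property. Under the controller (1) in the regime (4), every limit point of $Y_T$ is*

- *at most $10\beta$ for first-match LRU with any $K\ge2$;*
- *at most $10\beta$ for FIFO with $K=2$;*
- *at least $3/4$ for FIFO with any sufficiently large $K$.*

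*Proof.* See Appendix D. □

This is consistent with the theorem of [1], which concerns uniform requests and no eviction. It shows that neither improvement with cache size nor insensitivity to the eviction policy holds for general i.i.d. requests.

## 7 Conclusion

Under i.i.d. requests and a fixed threshold, first-match LRU has the law of random sequential adsorption, and FIFO has a hard-core stationary law. The first law makes the miss probability monotone in the cache size and permits unbiased responses. The second allows a larger cache to lose up to half of its hits. Under the assumptions of Theorem 5, both laws carry over to budgeted inference. It remains open whether the miss probability of SIM-LRU is monotone in the cache size, and whether an exact law exists for thresholds that depend on the prompt length.

## Appendix A: Proof of Theorem 1

Both $W_0$ and $G_0$ are empty. It suffices to show that updating $G_t$ with an independent request $p\sim\mu$ produces the law of $G_{t+1}$. For each pattern of blanks, we take densities with respect to one copy of $\mu$ per entry.

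Consider a separated word of length at most $\min\{t,\tau\}$ in which no letter follows a $K$-th entry. The density for $G_t$ to begin with this word is

$$\prod_{s\text{ blank}}\big(1-F(\text{entries before position }s)\big). \tag{5}$$

Indeed, each entry specifies a sample, and each blank requires its sample to be similar to an earlier entry.

Both the updated word and $G_{t+1}$ are separated and have the form $xw$, where $x$ is an entry and $w$ is a word. Moreover, one of the following holds:

(i) $xw$ has $K$ entries, ends in an entry, and has length at most $\min\{t+1,\tau\}$;

(ii) $xw$ has fewer than $K$ entries and has length $\min\{t+1,\tau\}$.

Fix such a word. The update produces it exactly when the updated word, before cutting, begins with $xw$. For each blank position $s$ of $w$, let $E_s$ be the set of entries of $w$ before $s$, and put

$$a_s:=1-F(E_s),\qquad b_s:=1-F(E_s\cup\{x\}).$$

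All products and sums below run over the blank positions of $w$. By (5), the density of $G_{t+1}$ at $xw$ is $\prod_sb_s$. The update can produce $xw$ in two disjoint ways.

*Case 1: the first match lies among the first $|w|$ letters.* Then $G_t$ begins with the word obtained from $w$ by writing $x$ at some blank position $s$. Formula (5) applies to this word by (i) and (ii), and gives the density $\prod_{i<s}a_i\prod_{i>s}b_i$. The request must be similar to $x$ and to no point of $E_s$, which has probability $b_s-a_s$. The total contribution telescopes:

$$\sum_s(b_s-a_s)\prod_{i<s}a_i\prod_{i>s}b_i=\prod_sb_s-\prod_sa_s. \tag{6}$$

*Case 2: there is no match among the first $|w|$ letters.* Then $G_t$ begins with $w$, which has density $\prod_sa_s$. The request lies in the set $U$ of points dissimilar to all entries of $w$, and so does $x$.

At most one entry of $G_t$ follows $w$. In (i), this is because $w$ has $K-1$ entries. In (ii), at most one letter follows $w$. Condition on the prefix $w$ and on whether such an entry exists.

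If it does not exist, any request in $U$ becomes the front entry. The conditional density of the front entry at $x$ is then $1$.

If it exists, call it $z$. Its conditional law is $\mu(\cdot\mid U)$. Let $U_x$ be the set of points of $U$ similar to $x$. The front entry becomes $x$ either when $z=x$ and $p\in U_x$, or when $p=x$ and $z\in U\setminus U_x$. Here we use the symmetry of $\rho$. The conditional density is again

$$\frac{\mu(U_x)}{\mu(U)}+\frac{\mu(U\setminus U_x)}{\mu(U)}=1.$$

Case 2 therefore contributes $\prod_sa_s$. Adding (6) gives $\prod_sb_s$, as required. □

## Appendix B: Proof of Theorem 4

**Part (a).** Write $m_j=Z_{j+1}/Z_j=1-h_j$, so that $h_0=0$. We first show that

$$\frac{h_{j+1}}{j+1}\le\frac{h_j}{j}\qquad(1\le j<K), \tag{7}$$

which is a form of the Moon–Moser inequality [21]. Draw $x$ from $\pi^{\rm F}$ with size $j+1$, and let $x^{-i}$ omit its $i$-th entry. The sets of points similar only to $x_i$ are disjoint for different $i$, so

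$$\sum_{i=1}^{j+1}\big(F(x^{-i})-F(x)\big)\le1-F(x).$$

The list $x^{-i}$ has density $F/m_j$ with respect to $\pi^{\rm F}$ with size $j$. Hence $\mathbb EF(x^{-i})\ge m_j$ by the Cauchy–Schwarz inequality. Taking expectations gives $(j+1)(h_{j+1}-h_j)\le h_{j+1}$, which is (7).

Next we use the Loomis–Whitney inequality for product measures [22]. It states that $\int\prod_{i=1}^{j+1}\phi_i(x^{-i})\,d\mu^{j+1}\le\prod_i\|\phi_i\|_{L^j(\mu^j)}$ for nonnegative $\phi_i$. Taking each $\phi_i$ to be the indicator of separation gives $Z_{j+1}\le Z_j^{(j+1)/j}$. Thus $Z_j^{1/j}$ is nonincreasing in $j$, and $m_j\le Z_{j+1}^{1/(j+1)}$.

Each $Z_j(r)$ is also nonincreasing in $r$. By the inequality of arithmetic and geometric means,

$$m_{K'}(r')\le Z_{K+1}(r)^{\frac1{K+1}}=\Big(\prod_{j=0}^Km_j(r)\Big)^{\frac1{K+1}}\le1-\frac1{K+1}\sum_{j=0}^Kh_j(r).$$

By (7), $h_j\ge jh_K/K$, so the right side is at most $1-h_K(r)/2$.

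For sharpness, put mass $u$ at the origin of $\mathbb R^n$ and spread the remaining mass evenly over $n$ orthonormal vectors. Take $r=1$. As $n\to\infty$, we have $Z_2\to(1-u)^2$ and $Z_3\to(1-u)^3$. Therefore $h_2/h_1\to1/(2-u)$, which approaches $\frac12$ as $u\to0$. By continuity, the same ratio is approached after adding a small one-off mass, so that Assumption 1 holds.

**Part (b).** Put $\eta=\mu(*)$ and $I(z)=\sum_Sz^{|S|}\prod_{x\in S}\mu(x)$, where $S$ runs over the independent sets of the graph. Then

$$\sum_{k\ge0}Z_k\frac{z^k}{k!}=e^{\eta z}I(z).$$

Suppose that the graph has no claw, and first let its weights be rational, say $\mu(x)=n_x/N$. Replace each vertex $x$ by a clique of $n_x$ copies with the same neighbors. The new graph has no claw, and its independence polynomial is $I(Nz)$. The independence polynomial of a claw-free graph has only real roots [23]. Hence so does $(1+\eta z/n)^nI(z)$ for every $n$.

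By Newton's inequalities, the coefficients $e_k$ of this polynomial satisfy $e_k^2\ge(1+1/k)e_{k-1}e_{k+1}$. Letting $n\to\infty$ gives $Z_k^2\ge Z_{k-1}Z_{k+1}$, which extends to real weights by continuity. Thus $h_K$ is nondecreasing.

Conversely, suppose that there is a claw. Put mass $u\in(0,1/6)$ on each of its three leaves and $1-3u$ on its center. Then $Z_2=6u^2$ and $Z_3=6u^3$, so $m_2=u>6u^2=m_1$. The strict inequality survives the addition of a small one-off mass. □

## Appendix C: Proof of Theorem 5

**Block estimates.** Put $\theta=K\eta^{-K}$. At a fixed threshold $r\le R$, Lemma 1 shows that the expected miss fraction over $n$ slots is within $\theta/n$ of $m(r)$, from any initial list. The expected average distance is within $R\theta/n$ of $y(r)$.

Now run two caches from the same list on the same requests. Suppose that their thresholds are determined by the past, lie in $[0,R]$, and differ by at most $\Delta$. By Assumption 2, their decisions differ within $n$ slots with probability at most $nKL\Delta$. It follows that

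$$|m(r)-m(r')|\le2\theta/n+nKL|r-r'|$$

for all $n$. The same bound, multiplied by $R$, holds for $y$. Hence $m$ and $y$ are continuous on $[0,R]$.

Divide time into blocks of $n$ slots, and let $r^{(j)}$ be the threshold at the start of block $j\ge0$. The threshold moves by at most $n\varepsilon$ within a block. Put

$$\omega:=\theta/n+KLn^2\varepsilon.$$

If $r^{(j)}\le R-n\varepsilon$, the conditional expected miss fraction of block $j$ is within $\omega$ of $m(r^{(j)})$. Its conditional expected average distance is within $R\omega$ of $y(r^{(j)})$.

**Drift.** Choose $\delta\in(0,r_-)$ such that $r_++2\delta<R$ and $m<\beta$ on $[r_+,r_++\delta]$. Choose $\kappa\in(0,1)$ such that $m\ge\beta+2\kappa$ on $[0,r_-]$ and $m\le\beta-2\kappa$ on $[r_+,r_++\delta]$. Fix $n>\theta/\kappa$. For small $\varepsilon$, we have $\omega\le\kappa$ and $n\varepsilon\le\delta$.

The increment $\Delta_j=(r^{(j+1)}-r^{(j)})/(n\varepsilon)$ lies in $[-1,1]$. If $r^{(j)}\le r_-$, its conditional mean is at least $\kappa$, because the maximum in (1) can only raise the threshold. If $r^{(j)}\in[r_+,r_++\delta]$, the threshold cannot reach zero within the block, and the conditional mean is at most $-\kappa$.

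Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{-\kappa\Delta_j/2}$ in the first case is at most $1-\kappa^2/4$. The same holds for $e^{\kappa\Delta_j/2}$ in the second case.

Let $J$ be the first index with $r^{(J)}>r_++\delta$, and define

$$\Phi_j^-=\exp\frac{\kappa(r_--r^{(j)})}{2n\varepsilon},\qquad\Phi_j^+=\mathbf 1\{J\ge j\}\exp\frac{\kappa(r^{(j)}-r_+)}{2n\varepsilon}.$$

Outside the corresponding drift region, $\Phi^\pm_{j+1}\le e^{\kappa/2}\le2$. Hence $\mathbb E\Phi^\pm_{j+1}\le(1-\kappa^2/4)\,\mathbb E\Phi^\pm_j+2$, and so

$$\mathbb E\Phi_j^\pm\le(1-\kappa^2/4)^j\Phi_0^\pm+8/\kappa^2.$$

We have $\Phi_0^+\le1$ and $\ln\Phi_0^-=O(V)$. Put $q=9\kappa^{-2}e^{-\kappa\delta/(2n\varepsilon)}=e^{-\Omega(V)}$. Markov's inequality gives $\Pr\{J=j\}\le q$ for all $j$. It also gives $\Pr\{r^{(j)}<r_--\delta\}\le q$ for all $j\ge j_0$, where $j_0=O(V)$.

**Averaging.** The distance paid in any slot is at most $r_t\le\varepsilon T$. The exceptional events above therefore contribute $O(\varepsilon T^2q)=o(1)$ to $Y_T$, by (4). Apart from these events, the first $j_0$ blocks and the last incomplete block contribute $O(V/T)=o(1)$.

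All remaining blocks start in $[r_--\delta,r_++\delta]$. Thus every limit point of $Y_T$ is within $R\theta/n$ of the range of $y$ on this interval. Letting $n\to\infty$ and then $\delta\to0$ proves the first claim. The second follows by letting $r_-\uparrow r^*$ and $r_+\downarrow r^*$. □

## Appendix D: Proof of Theorem 6

**The instance.** A request consists of a type and an independent uniform label in $[0,1]$. The types are as follows.

| Type | Meaning | Probability |
|---|---|---|
| H | popular prompt | $\alpha=1-9\beta/4$ |
| P | paraphrase | $a=\beta/8$ |
| B | background | $2\beta$ |
| O | one-off | $a=\beta/8$ |

Distinct points with types $i,j$ and labels $u,v$ are at distance $d_{ij}+\beta|u-v|$. Here $d_{\rm HH}=0$, $d_{\rm HP}=d_{\rm PH}=1$, $d_{\rm BB}=3/2$, and all other $d_{ij}$ equal $2$.

This is a metric. Once all H points are identified, the first term takes values in $[1,2]$ on distinct points, so it satisfies the triangle inequality. Assumption 2 holds for every $K$, with $R=7/4$, $\eta=a$ and $L=2/\beta$. We apply Theorem 5 with $r_-=3/2$ and $r_+=3/2+\beta$.

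**Miss probabilities.** For $r\le r_-$, a B request misses almost surely, so $m(r)\ge2\beta$. At $r_+$, any two H points are similar, and so are any two B points.

Under FIFO, any $K+1$ consecutive misses are separated, so at most two of them have type H or B. In stationarity this gives $m\le\beta/4+2m/(K+1)$. Hence $m(r_+)\le3\beta/4$ for $K\ge2$.

Under first-match LRU, it suffices by Corollary 1 to consider $K=2$. We use (3) and condition on the type of the first entry.

- If it is H, the second entry has type B with probability $16/17$. The expected miss probability is $\beta/8+2\beta/17<\beta/2$.
- If it is B, the second entry has type H except with probability $(\beta/4)/(1-2\beta)\le\beta/3$. The expected miss probability is at most $\beta/8+\beta/3<\beta/2$.
- The other two types have total probability $\beta/4$.

Again $m(r_+)\le3\beta/4$. Theorem 5 therefore applies to both policies, and it remains to bound $y(r)$ uniformly on $[r_-,r_+]$.

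**Upper bounds.** An H request costs at most $\beta$ if an H point is cached, and every hit costs less than $2$. Hence

$$y(r)\le\beta+2(1-\alpha)+2\Pr\{\text{no H point is cached}\}.$$

Under $\pi^{\rm L}$ the first entry has law $\mu$, so the last probability is at most $1-\alpha=9\beta/4$. Under $\pi^{\rm F}$ with $K=2$, every pair of an H point and a B point is separated, so $Z_2\ge4\alpha\beta$. The last probability is then at most $(1-\alpha)^2/(4\alpha\beta)\le9\beta/4$. In both cases, $y(r)\le10\beta$.

**Lower bound.** Under $\pi^{\rm F}$, let $N$ be the number of entries not of type B. Given all other entries, each entry has type O with probability at least $a$. Thus $N$ stochastically dominates a binomial variable with parameters $K$ and $a$. It tends to infinity in probability as $K\to\infty$, uniformly in $r$.

Condition on the positions and values of the B entries. Up to a null set, the other $N$ entries are separated exactly when all have type P or O, or when one has type H and the rest have type O. These configurations have total weight $(2a)^N+N\alpha a^{N-1}$. Those with no P entry have weight $a^N+N\alpha a^{N-1}$. Hence

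$$\Pr\{\text{no P point is cached}\mid N\}\le(1+N\alpha/a)\,2^{-N}.$$

A P point is therefore cached with probability tending to $1$, uniformly in $r$. In that case no H point is cached, and every H request is a hit at distance at least $1$. Since $\alpha\ge71/80$, we obtain $y(r)\ge3/4$ on $[r_-,r_+]$ for all sufficiently large $K$. □
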